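# Deep Teams Whose Hidden Deep States Enter Only the Cost: A Sharp Iterated-Logarithm Hierarchy for the Price of Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** The price of information of a deep team is the loss caused by hiding the empirical distributions of some sub-populations. Arabneydi and Aghdam bound it by $\mathcal O(T^2/\sqrt n)$ for non-expansive dynamics, where $T$ is the horizon and $n$ is the size of the smallest hidden sub-population. We determine its worst-case order for fixed finite models with independent noises, time-homogeneous transitions and Lipschitz costs, in which the hidden distributions enter only the cost. If each hidden agent has at most $s\ge3$ states, this order is
$$T\min\Big\{1,\sqrt{\tfrac{T}{n\,\ln\cdots\ln T}}\Big\},\qquad\text{with exactly } s-2 \text{ logarithms.}$$
For $s=2$ it is $T\min\{1,\sqrt{\ln T/n}\}$. The upper bound holds for every such model, with a model-dependent constant. For each $s$, one major-minor team with an affine cost attains it for all $n$ and all $T\ge2$. Thus, in this class, the horizon exponent $2$ can be lowered to $3/2$ and no further, although no fixed model attains $T^{3/2}/\sqrt n$. The results extend to discounted costs with $T=1/(1-\beta)$.

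## I. Introduction

Large cooperative systems, such as fleets of robots or groups of electrical loads, are often coordinated through the empirical distribution of their agents' states, called the deep state. Collecting it requires communication. It is therefore useful to know how long a team can operate on a mean-field prediction alone.

Arabneydi and Aghdam [1], building on [2], call the resulting loss the price of information. They bound it by propagating a one-step error of order $n^{-1/2}$ through Lipschitz constants. For decoupled dynamics they take the Lipschitz constant of the dynamics to be one. Theorems 4 and 8 of [1] then give the orders $T^2/\sqrt n$ and $(1-\beta)^{-2}/\sqrt n$. No lower bound is given there.

In this paper, we find how far these bounds can be improved when the hidden deep states do not enter the transition probabilities. This class contains decoupled dynamics, the service-management example of [1], and populations driven by an observed major agent. The answer changes with every additional local state, as Table I shows.

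**Table I.** Worst case over fixed models satisfying Assumptions 1–3 below.

| States per hidden agent | Price of information for large $n$ | Price per step vanishes in every model if and only if |
|---|---|---|
| 2 | $T\sqrt{\ln T/n}$ | $\ln T=o(n)$ |
| 3 | $T^{3/2}/\sqrt{n\ln T}$ | $T=o(n\ln n)$ |
| 4 | $T^{3/2}/\sqrt{n\ln\ln T}$ | $T=o(n\ln\ln n)$ |
| 5 | $T^{3/2}/\sqrt{n\ln\ln\ln T}$ | $T=o(n\ln\ln\ln n)$ |

In mean-field control, the error bounds of [3], [4] cover more general dynamics and also rest on Lipschitz propagation. Optimal rates in the number of agents are studied for continuous-time models in [5]. Horizon-independent constants are obtained for linear quadratic models in [6], and lower bounds for mean-field games appear in [7]. We are not aware of earlier work that determines the joint dependence on $n$ and $T$ in the present class. From Gast, Gaujal and Le Boudec [8] we borrow the comparison of a population with the mean field driven by its realized actions.

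A second related field is population control, where one controller sends the same action to many copies of a Markov decision process [9], [10]. Its main question is whether all copies can be synchronized almost surely. Isolating a few agents by repeated random moves is a familiar device there, and our example uses it. Likewise, bounding the advantage of feedback by the information it uses is a classical idea [11], [12]. Lemma 1 is a routine argument of that kind. It yields the exponent $3/2$, but misses the logarithms.

To obtain the exact order, we prove a subquadratic variation bound for martingales that take boundedly many values at each time, and combine it with a pigeonhole argument over a tower of scales. Such martingales were studied by Sonin [13], and the quantity we bound resembles Chazelle's $s$-energy [14]. We do not use their theorems.

Section II sets up the problems. Sections III and IV prove the upper and lower bounds. Section V treats discounting, Section VI treats fully decoupled agents, and Section VII concludes.

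## II. Problem Formulation

Probability vectors are rows, and $\|\cdot\|$ is the total variation norm, that is, half the $\ell^1$ norm. For $x\ge1$, let $L_0(x)=x$ and $L_{j+1}(x)=\max\{1,\ln L_j(x)\}$. Both $L_j(x)$ and $x/L_j(x)$ are nondecreasing, and $L_j(x^2)\le2L_j(x)$ for $j\ge1$. Define
$$\rho_2(n,T)=\min\Big\{1,\sqrt{\tfrac{L_1(T)}{n}}\Big\},\qquad \rho_s(n,T)=\min\Big\{1,\sqrt{\tfrac{T}{nL_{s-2}(T)}}\Big\}\quad(s\ge3).$$
For $a\ge1$, we then have
$$\rho_s(n,T)\le\rho_s(n,aT)\le\sqrt a\,\rho_s(n,T).\tag{1}$$
The letters $c,C$ denote positive constants that may change from line to line. They depend only on the parameters $s$ and $p$ introduced below.

### A. Model

We use the model of [1], with time starting at $0$. There are finitely many sub-populations $k\in\mathcal K$, each with finite state and action spaces. Let $d^k_t$ be the empirical distribution of the states in sub-population $k$, and $\mathfrak D^k_t$ that of the state-action pairs. Write $\mathbf d_t$ and $\boldsymbol{\mathfrak D}_t$ for the corresponding tuples.

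Agent $i$ of sub-population $k$ moves according to a time-homogeneous kernel $\mathbb P^k(\cdot\mid x^i_t,u^i_t,\boldsymbol{\mathfrak D}_t)$, and the team pays $c_t(\boldsymbol{\mathfrak D}_t)$. The sub-populations in $\mathcal S\subsetneq\mathcal K$ are observed, and those in $\mathcal S^c$ are hidden. Let $n$ be the smallest size of a hidden sub-population.

**Assumption 1.** Initial states are independent, and identically distributed within each sub-population. Given the past, agents make their transitions independently.

**Assumption 2.** Every kernel depends on $\boldsymbol{\mathfrak D}_t$ only through $(\mathfrak D^k_t)_{k\in\mathcal S}$.

**Assumption 3.** The costs are defined on all tuples of probability vectors, are uniformly bounded, and satisfy $|c_t(\boldsymbol{\mathfrak D})-c_t(\boldsymbol{\mathfrak D}')|\le H\sum_k\|\mathfrak D^k-\mathfrak D'^k\|$.

Assumption 2 is stronger than Assumption 4 of [1], which restricts only the kernels of observed agents.

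A *model* consists of all the data except the horizon, the discount factor and the sizes of the hidden sub-populations. Let $s\ge2$ bound the number of states of a hidden agent. Under Assumption 2, a model has finitely many transition probabilities. Let $p>0$ be the smallest positive one for hidden agents.

### B. Admissible strategies

As in [1], strategies are fair: agent $i$ of sub-population $k$ plays $u^i_t=\gamma^k_t(x^i_t)$. Under deep-state sharing (DSS), the local laws $\boldsymbol\gamma_t=(\gamma^k_t)_k$ are functions of $\mathbf d_{0:t}$. Under partial deep-state sharing (PDSS), they are functions of $(d^k_{0:t})_{k\in\mathcal S}$. Put
$$J_T(\mathbf g)=\mathbb E^{\mathbf g}\sum_{t=0}^Tc_t(\boldsymbol{\mathfrak D}_t),\qquad \mathrm{PoI}_T=\inf_{\rm PDSS}J_T-\inf_{\rm DSS}J_T .$$
In [1], the price is measured for one PDSS strategy, obtained from a mixed-state dynamic program. Our upper bound holds for the mixed-state strategy (see Remark 1), and our lower bound holds for every PDSS strategy.

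**Problem 1.** Bound $\mathrm{PoI}_T$ in terms of $n$ and $T$ for every model satisfying Assumptions 1–3.

**Problem 2.** For each $s$, construct one model that attains this bound for all $n$ and all $T\ge2$.

Our contributions are the following.

1. We bound the distance by which feedback can steer a population away from its mean field (Theorem 1), and deduce that $\mathrm{PoI}_T=\mathcal O(T\rho_s(n,T))$ (Theorem 2).
2. We give a matching major-minor example for each $s$ (Theorem 3), and obtain the exact range of horizons over which sharing is unnecessary (Corollary 1).
3. We extend both bounds to discounted costs (Theorem 4). For large $T$ and exponentially large $n$, we also attain the upper bound with fully decoupled agents and a time-varying cost (Theorem 5).

## III. Main Results for Problem 1

### A. A steered population

Consider $n$ agents on a set $\mathcal X$ of $s$ states, initially i.i.d. with law $m_0$. Their states and a sequence of stochastic matrices $P_t$ are adapted to a filtration $(\mathcal F_t)$. Every positive entry of $P_t$ is at least $p$. Given $\mathcal F_t$, the agents move independently according to $P_t$. Let $d_t$ be their empirical distribution, and set
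$$m_{t+1}=m_tP_t,\qquad \delta_t=\|d_t-m_t\|.$$

Let $\hat P_t(x,\cdot)$ be the empirical distribution of the next states of the agents now at $x$. If there are none, set it equal to $P_t(x,\cdot)$. Then $d_{t+1}=d_t\hat P_t$. Define
$$\zeta_t=\max_x\sqrt{n\,d_t(x)}\;\|\hat P_t(x,\cdot)-P_t(x,\cdot)\|.$$
Hoeffding's inequality and a union bound give $\mathbb P(\zeta_t>z\mid\mathcal F_t)\le s2^se^{-2z^2}$. Hence, for each fixed $a\ge1$,
$$\mathbb E[\zeta_t^a\mid\mathcal F_t]\le C_a,\qquad \mathbb E\max_{t<T}\zeta_t\le C\sqrt{L_1(T)}.\tag{2}$$

**Lemma 1.** Let $\kappa_t=\sum_xd_t(x)\ln\frac{d_t(x)}{m_t(x)}$.

(a) We have $2\,\mathbb E\delta_t^2\le\mathbb E\kappa_t\le s(t+1)/n$ and $\mathbb E\max_{t\le T}\sqrt{\kappa_t}\le2\sqrt{s(T+1)/n}$.

(b) If $\ell\ge2$ and at most one state has $m_t(x)>e^{-2\ell}$, then $\delta_t\le s\sqrt{2\kappa_t/\ell}$.

*Proof.* See Appendix A. ∎

Given the matrices $P_t$, call $v_0,\dots,v_T:\mathcal X\to[0,1]$ a *test sequence* if
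$$v_t(x)\in\{0,\,(P_tv_{t+1})(x)\}\qquad\text{for all } t<T \text{ and } x .$$
Let $\omega_t(x)$ be the maximum minus the minimum of $v_{t+1}$ on the support of $P_t(x,\cdot)$.

**Lemma 2.** Almost every realization admits a test sequence such that, for all $t_*\le T$,
$$\delta_T\le\delta_{t_*}+\frac1{\sqrt n}\sum_{t_*\le t<T}\sum_x\sqrt{m_t(x)}\,\omega_t(x)\,\zeta_t.\tag{3}$$

*Proof.* Let $e_t=(m_t-d_t)_+$ and $a_t=\min\{m_t,d_t\}$, coordinatewise. Set $v_T=\mathbb 1(e_T>0)$ and $v_t=\mathbb 1(e_t>0)\,P_tv_{t+1}$. Since $v_{t+1}$ is nonnegative and vanishes where $e_{t+1}$ does,
$$e_{t+1}v_{t+1}=(m_tP_t-d_t\hat P_t)v_{t+1}\le(m_tP_t-a_t\hat P_t)v_{t+1}=e_tv_t+a_t(P_t-\hat P_t)v_{t+1}.$$
Each row of $\hat P_t$ is supported within the corresponding row of $P_t$, and $a_t\le\sqrt{m_td_t}$. The last term is therefore at most $n^{-1/2}\zeta_t\sum_x\sqrt{m_t(x)}\,\omega_t(x)$. Sum over $t$, and use $e_Tv_T=\delta_T$ and $e_{t_*}v_{t_*}\le\delta_{t_*}$. ∎

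### B. Upper bounds on the variation of test sequences

The test sequence in Lemma 2 depends on the whole realization, so we need a bound that holds for all test sequences. In this subsection the matrices are deterministic, and $X_t$ is an auxiliary Markov chain with these transition matrices.

**Lemma 3.** For each $j\ge0$ there is a constant $K_j$, depending only on $j$, with the following property. Let $v_t$ be real functions, and let $A_t$ be sets of at most $j$ states, with $A_T=\emptyset$. Suppose that for every $x\in A_t$,
$$v_t(x)=(P_tv_{t+1})(x),\qquad |v_{t+1}(y)-v_t(x)|\le b\ \text{ whenever }P_t(x,y)>0.$$
Start the chain at any time $t_0$ and in any state. Let $\tau$ be the first $t\ge t_0$ with $X_t\notin A_t$. Then
$$\mathbb E\big(v_\tau(X_\tau)-v_{t_0}(X_{t_0})\big)^2\le K_jb^2.$$

*Proof.* See Appendix B. ∎

Thus a martingale with boundedly many values cannot travel far by small steps. This lets us lower the exponent in its quadratic variation.

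**Lemma 4.** There is $q=q(s,p)\in(1,2)$ with the following property. For every test sequence and all nonnegative row vectors satisfying $\nu_{t+1}=\nu_tP_t$ for $t\ge t_0$,
$$\sum_{t_0\le t<T}\sum_x\nu_t(x)\,\omega_t(x)^q\le C\sum_x\nu_{t_0}(x).$$

*Proof.* See Appendix C. ∎

### C. Convergence results

**Theorem 1.** Every steered population satisfies $\mathbb E\delta_T\le C\rho_s(n,T)$ for all $n,T\ge1$.

*Proof.* We may assume $p\le1/4$. Since $\delta_T\le1$, only the second term in the minimum defining $\rho_s$ needs attention.

Let $s=2$. If both rows of $P_t$ are point masses, then $\delta_{t+1}\le\delta_t$. Otherwise the rows are at distance at most $1-p$, so $\delta_{t+1}\le(1-p)\delta_t+2\zeta_t/\sqrt n$. Hence $\delta_T\le\delta_0+2\max_t\zeta_t/(p\sqrt n)$, and (2) and Lemma 1(a) give the result. From now on, $s\ge3$.

*Step 1: scales.* For an integer $\ell\ge2$, put $\lambda_0=2^\ell$, $w_0=\ell$, and
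$$\lambda_{i+1}=p^{-w_i}\lambda_i\quad(i\ge0),\qquad w_i=\lceil\ell\lambda_i\rceil\quad(i\ge1).$$
Choose the largest $\ell$ for which $\lambda_{s-2}\le\sqrt T$. If there is none, then $T$ is bounded and Lemma 1(a) suffices.

For any value of $\ell$, we have $\ln\lambda_1\le C\ell$, and $\ln\lambda_{i+1}\le C\lambda_i^2$ for $i\ge1$. Thus $L_{i+1}(\lambda_{i+1})\le CL_i(\lambda_i)$ for $i\ge1$, and so $L_{s-2}(\lambda_{s-2}^2)\le C\ell$. Applying this with $\ell+1$ and using maximality gives $L_{s-2}(T)\le C\ell$. It therefore suffices to prove
$$\mathbb E\delta_T\le C\sqrt{T/(n\ell)}.\tag{4}$$
Put $\alpha_i=\lambda_i/T$. Since $\sqrt T\ge\lambda_1\ge8^\ell$, we have $\alpha_{s-2}\le e^{-2\ell}$ and $\ell\le\ln T$.

*Step 2: the starting time.* Let $t_*$ be the last $t\le T$ at which at most one state has $m_t(x)>\alpha_{s-2}$. Set $t_*=0$ if there is no such time. By Lemma 1,
$$\mathbb E\delta_{t_*}\le\mathbb E\delta_0+s\sqrt{2/\ell}\;\mathbb E\max_{t\le T}\sqrt{\kappa_t}\le C\sqrt{T/(n\ell)}.$$
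It remains to bound the mean of the double sum in (3) by $C\sqrt{T/\ell}$.

A *node* is a pair $(t,x)$ with $t<T$ and positive *mass* $m_t(x)$. For a set $\mathcal A$ of nodes, write
$$\Sigma(\mathcal A)=\sum_{(t,x)\in\mathcal A}\sqrt{m_t(x)}\,\omega_t(x)\,\zeta_t.$$
Let $r=q/(q-1)>2$. Hölder's inequality and Lemma 4 give, for every realization,
$$\Sigma(\mathcal A)\le C\Big(\sum_{(t,x)\in\mathcal A}m_t(x)^{1-r/2}\zeta_t^r\Big)^{1/r}.\tag{5}$$
A node $(t',x')$ is an *ancestor* of $(t,x)$ if $t'\le t$ and $(P_{t'}\cdots P_{t-1})(x',x)>0$. In that case,
$$m_{t'}(x')\le p^{-(t-t')}m_t(x).\tag{6}$$
Call a node *heavy* if its mass exceeds $\alpha_0$, and *light* otherwise.

*Step 3: heavy nodes.* By (2), (5) and Jensen's inequality, their mean contribution is at most
$$C\big(T\alpha_0^{1-r/2}\big)^{1/r}=C\sqrt T\,2^{-\ell(1/2-1/r)}\le C\sqrt{T/\ell}.$$

*Step 4: light nodes below a gap.* For $1\le i\le s-3$, say that time $t$ has an *$i$-gap* if no coordinate of $m_t$ lies in $(\alpha_i,\alpha_{i+1}]$. Scan the times $0,\dots,T-1$ in order. Whenever the current time $t'$ has a gap and is not yet covered, take the least such $i$ and *cover* the window $[t',t'+w_i)$. For $s=3$, nothing is covered.

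The windows are disjoint. Each has length between $\ell$ and $T$, so their total length is at most $2T$. Whether $t$ is covered is determined by $\mathcal F_t$.

Consider a light node in the window $[t',t'+w_i)$. By (6), its ancestors at time $t'$ have mass at most $p^{-w_i}\alpha_0\le\alpha_{i+1}$. Because of the gap, their mass is at most $\alpha_i$. Let $\nu_{t'}$ be the restriction of $m_{t'}$ to the states of mass at most $\alpha_i$, and propagate it as in Lemma 4. Then $\nu_t(x)=m_t(x)$ at every light node of the window. Since $\omega^2\le\omega^q$, these nodes satisfy
$$\sum m_t(x)\,\omega_t(x)^2\le Cs\alpha_i\le\frac{Cw_i}{\ell T}.$$
The sum over all windows is at most $C/\ell$. By the Cauchy–Schwarz inequality and (2), covered light nodes contribute at most $C\sqrt{T/\ell}$ in mean.

*Step 5: the remaining light nodes.* Let $t>t_*$ be uncovered. Then at least two states have mass above $\alpha_{s-2}$, and each of the $s-3$ intervals of Step 4 contains the mass of some state. This accounts for $s-1$ states. Consequently,
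$$\text{at most one state has }m_t(x)\le\alpha_1.\tag{7}$$

Cut $[0,T)$ into $B=\lceil T/\ell\rceil$ fixed blocks of at most $\ell$ consecutive times. The block containing $t_*$, if there is one, contributes at most $s\ell\max_t\zeta_t$. The mean of this is at most $C(\ln T)^{3/2}\le C\sqrt{T/\ell}$.

Call a node *active* if it is light and uncovered, and its row of $P_t$ has at least two positive entries. All other uncovered light nodes have $\omega_t(x)=0$.

Let $(t',x')$ and $(t,x)$, with $t'<t$, be active nodes in one block lying entirely after $t_*$. No window fits between them, so (7) holds throughout $[t',t]$. By (6), every ancestor of $(t,x)$ in this interval has mass at most $p^{-\ell}\alpha_0=\alpha_1$. There is therefore exactly one ancestor at each time, and the one at time $t'$ is $(t',x')$. Hence $m_t(x)$ equals $m_{t'}(x')$ times the product of the transition probabilities along a single path. The first factor is at most $1-p$, so
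$$m_t(x)\le(1-p)\,m_{t'}(x').\tag{8}$$

Assign a node to class $j\in\mathbb Z$ if $(1-p)^{j+1}<Bm_t(x)\le(1-p)^j$. By (7) and (8), a block after $t_*$ has at most one active node of each class.

Now, in *every* block, select the first time at which there is an active node of class $j$, if there is such a time. Let $\mathcal T_j$ be the set of selected times. This definition does not involve $t_*$, and $\{t\in\mathcal T_j\}\in\mathcal F_t$. Since $|\mathcal T_j|\le B$, (2) gives
$$\mathbb E\sum_{t\in\mathcal T_j}\zeta_t^a\le CB,\qquad a\in\{1,r\}.$$
The active nodes of class $j$ in blocks after $t_*$ occur at distinct times of $\mathcal T_j$. For $j\ge0$, the bound $\omega\le1$ shows that they contribute at most $C\sqrt B\,(1-p)^{j/2}$ in mean. For $j<0$, (5) and Jensen's inequality give $C\sqrt B\,(1-p)^{(|j|-1)(1/2-1/r)}$. Summing over $j$ gives $C\sqrt B\le C\sqrt{T/\ell}$. This proves (4). ∎

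We return to the team. Under any DSS strategy, each hidden sub-population $k$ is a steered population with
$$P^k_t(x,\cdot)=\mathbb P^k\big(\cdot\mid x,\gamma^k_t(x),(\mathfrak D^j_t)_{j\in\mathcal S}\big).$$
Following [1], define the mixed state $\mathbf z_t=\big((d^k_t)_{k\in\mathcal S},(m^k_t)_{k\in\mathcal S^c}\big)$. Let $\bar c_t(\mathbf z,\boldsymbol\gamma)$ be the value of $c_t$ at the distributions $z^k(x)\mathbb 1(u=\gamma^k(x))$.

By Assumptions 1 and 2, the law of $\mathbf z_{t+1}$ given the entire past depends only on $(\mathbf z_t,\boldsymbol\gamma_t)$. This defines a Markov decision process with costs $\bar c_t$ and finitely many actions. Let $\mathbf g^{\rm mix}$ be an optimal deterministic Markov policy for it. This is a PDSS strategy, because $\mathbf z_t$ can be computed recursively from the observed deep states.

**Remark 1.** We use the exact transition law of the observed deep states, rather than the representation through empirical noises in [1, Theorem 1]. The two agree for single-agent sub-populations. In general, the empirical noise does not determine the next deep state. For example, two agents in states $0,1$, with dynamics $x\oplus w$ and noise values $\{0,1\}$, may both end in $0$ or both end in $1$.

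**Theorem 2.** Let Assumptions 1–3 hold. For all $n,T\ge1$,
$$\mathrm{PoI}_T\le J_T(\mathbf g^{\rm mix})-\inf_{\rm DSS}J_T\le C(s,p)\,H\,|\mathcal S^c|\;T\rho_s(n,T).$$

*Proof.* Let $V$ be the optimal expected cost of the mixed-state process. By the Bellman inequalities, every DSS strategy satisfies $\mathbb E\sum_t\bar c_t(\mathbf z_t,\boldsymbol\gamma_t)\ge V$, with equality for $\mathbf g^{\rm mix}$. For every DSS strategy, Assumption 3 and Theorem 1 (Lemma 1 when $t=0$) give
$$\mathbb E\big|c_t(\boldsymbol{\mathfrak D}_t)-\bar c_t(\mathbf z_t,\boldsymbol\gamma_t)\big|\le CH|\mathcal S^c|\,\rho_s(n,\max\{t,1\}).\tag{9}$$
Apply (9) to $\mathbf g^{\rm mix}$ and to an arbitrary DSS strategy. Then sum over $t$ using (1). ∎

## IV. Main Results for Problem 2

### A. A major-minor team

The model $\mathcal M_s$ has one observed major agent, with a single state, and two hidden sub-populations of $n$ agents each. These carry the signs $+1$ and $-1$. Hidden agents have states $\{1,\dots,s\}$ and a single action, and they all start in state $1$.

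The major agent has the following actions, for $x\ne y$. Each action treats both signs alike.

- $\mathsf{idle}$: nobody moves.
- $\mathsf{all}(x,y)$: every agent at $x$ moves to $y$.
- $\mathsf{half}(x,y)$: each agent at $x$ moves to $y$ independently with probability $1/2$.

Let $\Delta_t=n\big(d^+_t(s)-d^-_t(s)\big)$ be the sum of the signs in state $s$. The cost per step is $1-\Delta_t/n$. Assumptions 1–3 hold with $p=1/2$ and $H=1$.

Under PDSS, the major agent learns nothing about the hidden agents, so $\mathbb E\Delta_t=0$ by symmetry. This remains true if randomization and memory are allowed.

### B. A sorting strategy

Let $s\ge3$. An informed major agent can cut the population into small packets and keep those whose sum of signs is positive. Drawing each packet directly from the whole population takes logarithmic time. Every additional state serves as a buffer and replaces this overhead by its logarithm.

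Fix an integer $h\ge1$ with $R:=n/h\ge8$. Define the capacities
$$h_1=2n,\qquad h_x=h\lceil L_{x-1}(R)\rceil\quad(2\le x\le s-2),\qquad h_{s-1}=h.$$
They are nonincreasing, and $h_2\le n/2$. The strategy uses the following procedures.

- $\mathrm{Draw}(x)$, for $1\le x\le s-2$: play $\mathsf{all}(x,x+1)$. Then play $\mathsf{half}(x+1,x)$ as long as state $x+1$ holds more than $h_{x+1}$ agents.
- $\mathrm{Empty}(x)$, for $2\le x\le s-2$: while state $x$ is occupied, run $\mathrm{Draw}(x)$ and then $\mathrm{Empty}(x+1)$.
- $\mathrm{Empty}(s-1)$: call the set of agents in state $s-1$ a *packet*. Play $\mathsf{all}(s-1,s)$ if its sum of signs is positive, and $\mathsf{all}(s-1,1)$ otherwise.

A *round* is $\mathrm{Draw}(1)$ followed by $\mathrm{Empty}(2)$. The strategy plays $M=\lfloor n/(2h_2)\rfloor$ rounds, so that $n/4\le Mh_2\le n/2$. It depends only on the history of the deep states. Under it, $\Delta_t$ is nonnegative and nondecreasing.

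Let $N_i\le h_2$ be the number of agents left in state $2$ by $\mathrm{Draw}(1)$ in round $i$. The packets of that round partition these agents.

**Lemma 5.** We have $\mathbb EN_i\ge h_2/2$. The expected total duration of the $M$ rounds is at most $C_0RL_{s-2}(R)$, where $C_0=C_0(s)\ge1$.

*Proof.* See Appendix D. ∎

**Lemma 6.** Condition on the history before a round, on the duration of the round, and on its packet sizes. Let $\Delta$ be the value of $\Delta_t$ at the start of the round. Then a packet of size $j$ increases $\Delta_t$, in conditional mean, by at least
$$j\Big(\frac1{14\sqrt h}-\frac\Delta n\Big).$$

*Proof.* See Appendix E. ∎

### C. The lower bound

If $S_k$ is a sum of $k$ independent fair signs, then $\mathbb ES_k^2=k$ and $\mathbb ES_k^4\le3k^2$. Hölder's inequality therefore gives
$$\mathbb E|S_k|\ge\sqrt{k/3}.\tag{10}$$

**Proposition 1.** For all $s\ge2$, $n\ge1$ and $t\ge2$, some DSS strategy in $\mathcal M_s$ achieves $\mathbb E\Delta_t\ge c\,n\rho_s(n,t)$. It also has $\mathbb E\Delta_u\ge0$ for all $u$, and is idle from time $t$ onward.

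*Proof.* A *trial with threshold $a\ge0$* plays $\mathsf{half}(1,s)$, which gives $\Delta\sim\mathrm{Bin}(2n,\tfrac12)-n$. If $\Delta\ge a$, the major agent idles forever. Otherwise it plays $\mathsf{all}(s,1)$. Any sequence of trials has $\mathbb E\Delta_u\ge0$ at all times.

By (10), one trial with $a=0$ gives $\mathbb E\Delta_2\ge\sqrt n/5$. This settles the cases in which $n$ or $t$ is bounded by a constant depending on $s$. We may thus assume that both are large.

*The case $s=2$.* Take $a=\frac14\min\{n,\sqrt{n\ln t}\}$, so that $a\ge\sqrt n$. For integers $0\le j\le n/2$,
$$\mathbb P(\Delta=j)=4^{-n}\binom{2n}{n}\prod_{i=1}^j\frac{n-j+i}{n+i}\ge\frac{(1-j/n)^j}{2\sqrt n}\ge\frac{e^{-2j^2/n}}{2\sqrt n}.$$
Summing over $j\in[a,2a]$ gives $\mathbb P(\Delta\ge a)\ge\frac14e^{-8a^2/n}\ge\frac14t^{-1/2}$. Hence one of $\lfloor t/2\rfloor$ successive trials succeeds with probability at least $1/2$, and $\mathbb E\Delta_t\ge a/2$.

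*The case $s\ge3$.* Let $R_*=t/(8C_0L_{s-2}(t))$ and $h=\lceil n/R_*\rceil$. Then
$$8\le\tfrac12\min\{n,R_*\}\le R\le R_*\le t.$$
Follow the sorting strategy until time $t$, and then idle. Let $I_i$ be the indicator that round $i$ of the uninterrupted strategy ends by time $t$.

By Lemma 5 and Markov's inequality, all rounds end by time $t$ with probability at least $7/8$. Since $\sum_iN_i\le n/2$ and $\mathbb E\sum_iN_i\ge n/8$, it follows that $\mathbb E\sum_iI_iN_i\ge n/16$.

Let $\Delta^{(i)}$ be the value of $\Delta$ at the start of round $i$. When $I_i=1$, we have $\Delta^{(i)}\le\Delta_t$. The variables $I_i$ and $N_i$ are determined by the conditioning in Lemma 6. Therefore
$$\mathbb E\Delta_t\ge\mathbb E\sum_iI_iN_i\Big(\frac1{14\sqrt h}-\frac{\Delta^{(i)}}n\Big)\ge\frac n{224\sqrt h}-\frac12\mathbb E\Delta_t .$$
Thus $\mathbb E\Delta_t\ge\sqrt{nR}/336\ge c\,n\rho_s(n,t)$. ∎

**Theorem 3.** For every $s\ge2$, the model $\mathcal M_s$ satisfies, for all $n\ge1$ and $T\ge2$,
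$$c(s)\,T\rho_s(n,T)\le\mathrm{PoI}_T\le C(s)\,T\rho_s(n,T).$$

*Proof.* The upper bound is Theorem 2. Every PDSS strategy costs $T+1$. Apply Proposition 1 with $t=\max\{2,\lceil T/2\rceil\}$. The resulting strategy has expected cost at most $1$ at every step, and saves at least $c\rho_s(n,t)$ in each of at least $T/2$ steps. Now use (1). ∎

The two hidden sub-populations have the same mean field, so $\Delta_t/n\le\delta^+_t+\delta^-_t$. Proposition 1 therefore shows that Theorem 1 is sharp as well.

**Corollary 1.** Consider models satisfying Assumptions 1–3.

(a) In each model, $\sup_n\sqrt n\,\mathrm{PoI}_T=o(T^{3/2})$. In $\mathcal M_3$, this quantity is not $\mathcal O(T^a)$ for any $a<3/2$.

(b) Let $s\ge3$, and let $T_n\ge2$ be a sequence of horizons. Then $\mathrm{PoI}_{T_n}/T_n\to0$ in every model with at most $s$ states per hidden agent if and only if $T_n=o(nL_{s-2}(n))$. For $s=2$, the condition is $\ln T_n=o(n)$.

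*Proof.* Part (a) is immediate from Theorems 2 and 3. By the same theorems, the convergence in (b) is equivalent to $\rho_s(n,T_n)\to0$, which settles $s=2$.

For $s\ge3$, we must show that $T_n=o(nL_{s-2}(T_n))$ is equivalent to $T_n=o(nL_{s-2}(n))$. Either condition forces $T_n\le n^2$ eventually. Both hold along the indices with $T_n\le\sqrt n$. For $\sqrt n\le T_n\le n^2$, the two iterated logarithms differ by a factor of at most two. ∎

## V. Infinite-Horizon Discounted Cost

Let the cost be time-homogeneous. Define $\mathrm{PoI}^\beta$ as before, with the criterion $\mathbb E\sum_{t\ge0}\beta^tc_t(\boldsymbol{\mathfrak D}_t)$, and put $T_\beta=1/(1-\beta)$.

**Theorem 4.** Let Assumptions 1–3 hold. For all $n\ge1$ and $\beta\in(0,1)$,
$$\mathrm{PoI}^\beta\le C(s,p)\,H\,|\mathcal S^c|\;T_\beta\,\rho_s(n,T_\beta).$$
In $\mathcal M_s$, we have $\mathrm{PoI}^\beta\ge c(s)\,T_\beta\,\rho_s(n,T_\beta)$ for all $n\ge1$ and $\beta\in[1/2,1)$.

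*Proof.* The mixed-state process has bounded costs, finitely many actions and countably many reachable states. It therefore has an optimal stationary policy, and the proof of Theorem 2 applies with weights $\beta^t$. By (1),
$$\sum_t\beta^t\rho_s(n,\max\{t,1\})\le\rho_s(n,T_\beta)\sum_t\beta^t(1+t/T_\beta)\le2T_\beta\,\rho_s(n,T_\beta).$$
For the lower bound, use Proposition 1 with $t=\lceil T_\beta\rceil$. The saving is at least $c\beta^tT_\beta\rho_s(n,T_\beta)$, and $\beta^t\ge1/8$. ∎

## VI. Fully Decoupled Agents: A Special Case

For large populations, the finite-horizon bound is attained without a major agent. Remove that agent from $\mathcal M_s$, so that $\mathcal S=\emptyset$. Give its action set to every hidden agent, and let each agent's action affect only that agent. Use the time-varying cost
$$c_t=1-\operatorname{dist}\big(d_t^+(s)-d_t^-(s),\,2^{-t}\mathbb Z\big).$$
Assumptions 1–3 still hold. Unlike Theorem 3, the next result uses the fact that local laws are deterministic, as they are in [1].

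**Theorem 5.** For $T\ge T_0(s)$ and $n\ge16^T$, this model satisfies $c\,T\rho_s(n,T)\le\mathrm{PoI}_T\le C\,T\rho_s(n,T)$.

*Proof.* The upper bound is Theorem 2. Under PDSS, the local laws are fixed in advance, so the agents are independent. The mean of $\Delta_t/n$ lies in $2^{-t}\mathbb Z$, and its variance is at most $1/(2n)$. Hence $\mathbb Ec_t\ge1-n^{-1/2}$.

Under DSS, all agents can play the action that the major agent plays in the proof of Theorem 3. Lemma 1(a) then gives $\mathbb E(\Delta_t/n)^2\le2s(t+1)/n$. Also, $\operatorname{dist}(y,2^{-t}\mathbb Z)\ge y-2^{t+1}y^2$ for all real $y$. Therefore
$$\mathrm{PoI}_T\ge cT\rho_s(n,T)-\frac{T+1}{\sqrt n}-\frac{2^{T+3}s(T+1)}n .$$
As $T\to\infty$, we have $\sqrt n\,\rho_s(n,T)\to\infty$ uniformly over $n\ge16^T$. The first term thus dominates for large $T$. ∎

## VII. Conclusions

We determined the worst-case order of the price of information for fixed finite deep teams with Lipschitz costs whose hidden deep states enter only the cost. With $s\ge3$ local states, the price per step vanishes in every such model exactly for horizons $o(nL_{s-2}(n))$. The number $s-2$ has the same origin in both bounds: two states are needed to store a deviation from the mean field, and each remaining state can hold agents at one intermediate scale.

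We did not optimize the dependence of the constants on $s$ and $p$. Our results do not cover dynamics that depend on hidden deep states, and we leave open the sharp order for fully decoupled agents with randomized local laws.

## References

[1] J. Arabneydi and A. G. Aghdam, "Deep teams: Decentralized decision making with finite and infinite number of agents," arXiv:1912.03973.

[2] J. Arabneydi and A. G. Aghdam, "A certainty equivalence result in team-optimal control of mean-field coupled Markov chains," *IEEE CDC*, 2017; arXiv:2012.01020.

[3] M. Motte and H. Pham, "Quantitative propagation of chaos for mean field Markov decision process with common noise," arXiv:2207.12738.

[4] E. Bayraktar, N. Bäuerle and A. D. Kara, "Finite approximations for mean field type multi-agent control and their near optimality," arXiv:2211.09633.

[5] S. Munoz, "The optimal rate of convergence in mean field control via recoupled shadow flows," arXiv:2607.11062.

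[6] E. Bayraktar and J. Jian, "Uniform-in-time convergence and turnpike properties of linear-quadratic mean field control problems with common noise," arXiv:2601.07815.

[7] B. Yardim, A. Goldman and N. He, "When is mean-field reinforcement learning tractable and relevant?" arXiv:2402.05757.

[8] N. Gast, B. Gaujal and J.-Y. Le Boudec, "Mean field for Markov decision processes: From discrete to continuous optimization," arXiv:1004.2342.

[9] T. Colcombet, N. Fijalkow and P. Ohlmann, "Controlling a random population," arXiv:1911.01195.

[10] H. Gimbert, C. Mascle and P. Totzke, "Optimally controlling a random population," arXiv:2411.15181.

[11] H. Touchette and S. Lloyd, "Information-theoretic limits of control," *Phys. Rev. Lett.*, vol. 84, 2000.

[12] F. J. Cao and M. Feito, "Thermodynamics of feedback controlled systems," arXiv:0805.4824.

[13] I. M. Sonin, "The decomposition-separation theorem for finite nonhomogeneous Markov chains and related problems," *IMS Collections*, vol. 4, 2008.

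[14] B. Chazelle, "The total $s$-energy of a multiagent system," *SIAM J. Control Optim.*, vol. 49, 2011.

## Appendix A. Proof of Lemma 1

Almost surely, $d_t$ is supported within the support of $m_t$, so $\kappa_t$ is finite.

(a) Write $\mathrm{KL}$ for relative entropy, and let $\bar d=d_tP_t=\mathbb E[d_{t+1}\mid\mathcal F_t]$. Then
$$\mathbb E[\kappa_{t+1}\mid\mathcal F_t]=\mathrm{KL}(\bar d,m_tP_t)+\mathbb E[\mathrm{KL}(d_{t+1},\bar d)\mid\mathcal F_t].$$
The first term is at most $\kappa_t$, by the data-processing inequality. Since $\mathrm{KL}\le\chi^2$ and $\operatorname{Var}(d_{t+1}(y)\mid\mathcal F_t)\le\bar d(y)/n$, the second is at most $s/n$. In the same way, $\mathbb E\kappa_0\le s/n$.

Thus $\kappa_t+s(T-t)/n$ is a nonnegative supermartingale with mean at most $s(T+1)/n$. The first claim follows, using Pinsker's inequality. The maximal inequality gives $\mathbb P(\max_{t\le T}\kappa_t>z^2)\le\min\{1,s(T+1)/(nz^2)\}$. Integrating over $z>0$ gives the second claim.

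(b) The entropy $\kappa_t$ is the sum over $x$ of the nonnegative terms $\varphi=d\ln(d/m)-d+m$, where $d=d_t(x)$ and $m=m_t(x)$. Suppose $0<m\le e^{-2\ell}$. If $d\le e^{-\ell}$, Taylor's formula gives $\varphi\ge e^\ell(d-m)^2/2$. If $d>e^{-\ell}$, then $\varphi\ge(\ell-1)d$. In both cases $\varphi\ge\ell(d-m)^2/2$.

Hence $|d_t(x)-m_t(x)|\le\sqrt{2\kappa_t/\ell}$ at all states but one. The sum of these differences is at least $\delta_t$. ∎

## Appendix B. Proof of Lemma 3

Rescale so that $b=1$. We use induction on $j$, starting from $K_0=0$. Let $R=\max\{1,6\sqrt{K_{j-1}}\}$. The induction hypothesis and Kolmogorov's maximal inequality give the following fact.

$(*)$ Let $A'_t\subseteq A_t$ have at most $j-1$ elements for each $t$. From any start, with probability at least $35/36$, the process $v_t(X_t)$ stays at distance less than $R$ from its initial value up to and including its exit from the sets $A'_t$.

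Subtract a constant so that $v_{t_0}(X_{t_0})=0$, and put $Z_t=v_{t\wedge\tau}(X_{t\wedge\tau})$. This is a martingale whose increments are at most $1\le R$ in absolute value. Define two deterministic times:

- $t_1$ is the first $t\ge t_0$ at which $v_t(A_t)$ is disjoint from $[-2R,2R]$.
- $t_2$ is the first $t\ge t_1$ at which $v_t(A_t)$ does not contain both a positive and a negative number.

Both exist because $A_T=\emptyset$.

For $t_0\le t<t_1$, the set $A'_t=\{x\in A_t:|v_t(x)|>2R\}$ has at most $j-1$ elements. Set $A'_t=\emptyset$ at other times. If $|Z|$ reaches $3R$ before $\tau\wedge t_1$, apply $(*)$ from that moment, at which $|Z|<4R$. On the event in $(*)$, $|Z|$ remains in $(2R,5R)$, so the exit from the sets $A'_t$ occurs only at $\tau\wedge t_1$. Hence, with probability at least $35/36$, we have $|Z_t|<5R$ for all $t\le t_1$.

If $\tau>t_1$, then $|Z_{t_1}|>2R$. For $t_1\le t<t_2$, at most $j-1$ states of $A_t$ have a value with the same strict sign as $Z_{t_1}$. Apply $(*)$ to these sets in the same way. With conditional probability at least $35/36$, we have $|Z_t-Z_{t_1}|<R$ throughout $[t_1,t_2]$.

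We obtain an event $G$ with $\mathbb P(G)\ge17/18$ on which $|Z_t|<6R$ for all $t\le t_2$, and on which $\tau>t_2$ implies $|Z_{t_2}|>R$. By symmetry, assume that $v_{t_2}(A_{t_2})$ contains no negative number. Then $Z_{t_2}>R$ on $G\cap\{\tau>t_2\}$.

Stop $Z$ at $t_2$, or earlier if $|Z|$ reaches $6R$. The stopped value has mean zero and is at least $-7R$. It therefore exceeds $R$ with probability at most $7/8$. Consequently,
$$\mathbb P\big(\max_t|Z_t|<6R\big)\ge\mathbb P\big(G\cap\{\tau\le t_2\}\big)\ge\frac{17}{18}-\frac78=\frac5{72}.$$
The starting time and state were arbitrary. The strong Markov property now gives $\mathbb P(\max_t|Z_t|\ge7Rk)\le(67/72)^k$ for every integer $k\ge1$. Thus $\mathbb EZ_T^2$ is at most an absolute constant times $R^2$. ∎

## Appendix C. Proof of Lemma 4

By linearity, it suffices to show that $\mathbb E\sum_t\omega_t(X_t)^q\le C$ from any starting time and state. Let $Y_t=v_t(X_t)$ and $f_t=P_tv_{t+1}$. Call $(t,x)$ a *source* if $v_t(x)=0<f_t(x)$.

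The process $Y$ takes values in $[0,1]$. Its drift is $f_t$ at sources and zero elsewhere. At a source, $\omega_t\le f_t/p$. Summing over visits to sources, we get
$$\mathbb E\sum_{\rm sources}Y_{t+1}=\mathbb E\sum_{\rm sources}f_t(X_t)\le1,\qquad\mathbb E\sum_{\rm sources}\omega_t(X_t)\le\frac1p.\tag{11}$$

For $b\in(0,1]$, define
$$W(b)=\mathbb E\sum_t\min\{\omega_t(X_t),b\}^2,\qquad N(b)=\mathbb E\,\#\{t:\omega_t(X_t)>b\}.$$
Let $A_t=\{x:v_t(x)>0,\ \omega_t(x)\le b\}$ for $t<T$, and $A_T=\emptyset$. These sets satisfy the hypotheses of Lemma 3. Split the times at which $X_t\in A_t$ into maximal runs. A run that starts at value $y$ and exits at time $\tau$ satisfies, conditionally on its start,
$$\mathbb E(Y_\tau-y)^2\le(K_s+2)\,b\min\{b,y\}.\tag{12}$$
For $y\ge b$, this follows from Lemma 3. For $y<b$, stop the run when it exits or first reaches a value of at least $b$. The stopped value lies in $[0,2b]$ and has mean $y$, so its variance is at most $2by$. The run continues with probability at most $y/b$, and by Lemma 3 the continuation adds variance at most $K_sb^2$. This proves (12).

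A run can start only at the initial time, just after a step with $\omega>b$, or just after a source. At a state of $A_t$, the conditional variance of $Y_{t+1}$ is at least $p\,\omega_t^2/2$. Summing (12) over the runs and using (11) therefore gives
$$\mathbb E\sum_t\omega_t(X_t)^2\,\mathbb 1(X_t\in A_t)\le C\big(b^2+b^2N(b)+b\big).$$
Outside $A_t$, a step has $\omega>b$, or is at a source, or has $\omega=0$. These steps add at most $b^2N(b)+b/p$ to $W(b)$. Thus, for some $C_1=C_1(s,p)\ge3$,
$$W(b)\le C_1\big(b+b^2N(b)\big).$$

We finish with a standard hole-filling iteration. Since $W(b)-W(b/2)\ge\frac34b^2N(b)$,
$$W(b/2)\le\theta W(b)+b,\qquad\theta=1-\frac3{4C_1}\in\Big[\frac34,1\Big).$$
Also $W(1)\le C_1$, because $N(1)=0$. Iterating gives $W(2^{-k})\le C\theta^k$.

The steps with $\omega\in(2^{-k-1},2^{-k}]$ contribute at most $2^{(k+1)(2-q)}W(2^{-k})$ to $\mathbb E\sum_t\omega_t(X_t)^q$. Choose $q\in(1,2)$ with $2^{2-q}\theta<1$, and sum over $k\ge0$. ∎

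## Appendix D. Proof of Lemma 5

Whenever $\mathrm{Draw}(x)$ is called, state $x$ holds at most $h_x$ agents and state $x+1$ is empty. By Markov's inequality, its expected duration is at most
$$1+\sum_{k\ge0}\min\{1,2^{-k}h_x/h_{x+1}\}\le4+\log_2(h_x/h_{x+1})\le CL_x(R),$$
where we used $h_x/h_{x+1}\le2L_{x-1}(R)$.

If state $x$ holds at most $h_{x+1}$ agents, the procedure transfers them all. Otherwise, condition on the count $N>h_{x+1}$ just before the last halving. The number transferred equals $j\in\{0,\dots,h_{x+1}\}$ with probability proportional to $\binom Nj$. Since $\binom N{h_{x+1}-j}\ge\binom Nj$ for $j\le h_{x+1}/2$, its mean is at least $h_{x+1}/2$.

State $1$ holds at least $3n/2>h_2$ agents at the start of each round, so $\mathbb EN_i\ge h_2/2$. The same bound shows that, for $2\le x\le s-2$, the loop in $\mathrm{Empty}(x)$ runs at most $2h_x/h_{x+1}+1\le3h_x/h_{x+1}$ times in expectation.

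Let $\vartheta_x$ be the largest possible expected duration of $\mathrm{Draw}(x)$ followed by $\mathrm{Empty}(x+1)$. Then $\vartheta_{s-2}\le CL_{s-2}(R)$. For $x<s-2$, we have $L_x(R)\le h_{x+1}/h$, and so
$$\vartheta_x\le C\,\frac{h_{x+1}}h+3\,\frac{h_{x+1}}{h_{x+2}}\,\vartheta_{x+1}.$$
Downward induction gives $\vartheta_x\le C(h_{x+1}/h)L_{s-2}(R)$. The expected total duration is thus at most $M\vartheta_1\le CRL_{s-2}(R)$. ∎

## Appendix E. Proof of Lemma 6

At the start of the round, all agents are in states $1$ and $s$, and at most $n/2$ are in state $s$. State $1$ therefore holds $N\in[3n/2,2n]$ agents. Of these, $n_+\ge n/2$ are positive and $n_++\Delta$ are negative.

During the round, signs are used only to choose the destinations of packets. Either destination takes one step, and dispatched agents do not move again in that round. The joint law of the duration and the sequence of packets is therefore invariant under permutations of these $N$ agents. Under the stated conditioning, a packet of size $j$ is thus a uniformly random $j$-subset of them, where $j\le h\le N/2$.

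Pair each positive agent with a negative one, leaving $\Delta$ agents unpaired. The sum of the signs in the packet is $Z-V$, where $Z$ comes from its paired agents and $V$ counts its unpaired agents. We have $\mathbb EV=j\Delta/N\le j\Delta/n$.

Let $U\le h$ be the number of pairs with exactly one member in the packet. Then
$$\mathbb EU=n_+\frac{2j(N-j)}{N(N-1)}\ge\frac j4 .$$
Given $U$, the variable $Z$ is a sum of $U$ independent fair signs. By (10),
$$\mathbb EZ_+\ge\frac12\,\mathbb E\sqrt{U/3}\ge\frac{\mathbb EU}{2\sqrt{3h}}\ge\frac j{14\sqrt h}.$$
The packet increases $\Delta_t$ by $(Z-V)_+\ge Z_+-V$, which proves the lemma. ∎
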